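# Feedback Design for Nonlinear Systems Based on Logarithmic Norms: Exact Conditions and a Non-Euclidean Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference governor of Li, Kolmanovsky and Girard needs a nominal feedback under which the closed-loop Jacobian has a negative logarithmic norm throughout the constraint set. We determine when such a feedback exists, for continuously differentiable plants on a polytope with a constant input matrix and unconstrained inputs. For any given norm, an exact dual formula gives the best rate attainable by static feedback. Our main result concerns dimension $n\ge3$: the existence of a suitable gain at each state guarantees a static feedback, for every plant and in the same norm, if and only if the norm is Euclidean. Changing the norm does not always help. A quadratic plant of order six passes the pointwise test in $\ell_\infty$, yet no finite-order controller with bounded derivatives makes it contractive, in any norm, for all controller states. If contraction is required only on a polytope in the joint state space, a dynamic design exists exactly when the plant's Jacobians have a common control Lyapunov norm.

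**Index Terms:** Reference governors; Nonlinear systems; Logarithmic norms; Contraction; Feedback design

## I. Introduction

A reference governor (RG) keeps a pre-stabilized system within its constraints by altering the command [2]. The RG of Li, Kolmanovsky and Girard [1] handles nonlinear systems with disturbances using only quadratic programs. Its error bounds rest on assumption (A6) of [1]: the logarithmic norm $\mu$ of the closed-loop Jacobian is negative on the whole constraint set, so that the closed loop is contractive [3], [4]. The authors stress that any vector norm may be used, and they suggest imposing this condition when the nominal controller is designed. They do not determine when that is possible.

This note answers the question for plants
$$\dot x=f(x)+Bu+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
under the following assumptions.

*(A1)* The constraint set $X$ is a bounded polytope with nonempty interior, and $f$ is $C^1$ near $X$, with Jacobian $f_x$. The input is unconstrained, and $\operatorname{rank}B<n$.

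*(A2)* The disturbance $w$ is measurable and takes values in a compact set $W$.

*(A3)* Each reference $v$ in a nonempty compact set $V$ has a steady state $(x_v,u_v)$, of class $C^1$ in $v$, with $x_v\in X$ and $f(x_v)+Bu_v=0$.

Among our results, only Theorem 3 uses (A2) and (A3).

The feedback $u=u_v+\pi(x)-\pi(x_v)$ has the equilibrium $x_v$ and the same closed-loop Jacobian as $u=\pi(x)$. For static feedback, the design problem of [1] is therefore:

($\mathcal P1$) Find a $C^1$ map $\pi$ with $\mu(f_x(x)+B\pi_x(x))<0$ for all $x\in X$.

Its natural relaxation is the pointwise test:

($\mathcal P2$) For each $x\in X$, find a matrix $K$ with $\mu(f_x(x)+BK)<0$.

These problems are solvable exactly when the respective rates
$$\sigma_{\rm fb}=\inf_{\pi\in C^1}\max_{x\in X}\mu(f_x+B\pi_x),\qquad \sigma_{\rm pt}=\max_{x\in X}\inf_K\mu(f_x+BK)$$
are negative.

We call a norm *Euclidean* if $\|x\|^2=x^\top Px$ for some $P\succ0$. For such norms, a classical high-gain argument shows that the two problems are equivalent, and designs by matrix inequalities are available [5], [6]. For state-dependent metrics, it is well known that a pointwise gain need not be a Jacobian. Control contraction metrics [7], [8] avoid this difficulty by integrating the gain along a path to the reference, which gives convergence to that reference but need not solve ($\mathcal P1$). For constant non-Euclidean norms, the literature provides analysis tools [4], sufficient designs for networks [9], and descriptions of contractive vector fields [10]. We know of no earlier exact condition for ($\mathcal P1$) in a general norm, and of no earlier result on its equivalence with ($\mathcal P2$).

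We prove the following.

1) For every norm, $\sigma_{\rm fb}$ is given by an exact dual formula (Theorem 1).

2) For $n\ge3$, ($\mathcal P2$) implies ($\mathcal P1$) for all plants if and only if the norm is Euclidean (Theorem 2). No smoothness of the norm is assumed. The implication thus fails for every $\ell_p$ norm with $p\ne2$ and for every polyhedral norm, on every $X$, already with one input.

3) Dynamic feedback achieves contraction in some norm, on a polytope in the joint state space, exactly when the Jacobians have a common control Lyapunov norm. An $\ell_1$ norm in suitable linear coordinates then suffices (Theorem 3).

4) There is a plant that passes ($\mathcal P2$) in $\ell_\infty$ although ($\mathcal P1$) has no solution in any norm. Dynamic controllers with bounded derivatives also fail for it, if contraction is required for all controller states (Theorem 4).

Several ideas are borrowed. Section III adapts the minimax formula and the action potential of Mañé's critical value theory [11]. Theorem 2 uses James's characterization of inner product spaces [12] and a standard logarithmic cutoff. The controller in Theorem 3 combines the polyhedral lifting used for switched linear systems [13] with a discrete version of the path dynamics of Wang and Manchester [14].

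## II. Preliminaries

### A. Logarithmic norm

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. We call $(d,p)$ a *pair* if $\|d\|=\|p\|_*=p^\top d=1$. The set $\mathcal S$ of pairs is compact and invariant under $(d,p)\mapsto(-d,-p)$. The one-sided derivative of the norm at a unit vector $d$ in the direction $z$ is $\max\{p^\top z:(d,p)\in\mathcal S\}$. Lumer's formula [4], [15] states that
$$\mu(M):=\lim_{\tau\downarrow0}\frac{\|I+\tau M\|-1}{\tau}=\max_{(d,p)\in\mathcal S}p^\top Md. \tag{2}$$
Thus $\mu$ is sublinear, $\mu(M)\le\|M\|$, and $\mu(M+aI)=\mu(M)+a$. We also use $\|e^{tM}\|\le e^{t\mu(M)}$ for $t\ge0$.

No feedback affects the pairs with $B^\top p=0$, and such pairs exist because $\operatorname{rank}B<n$. Define
$$\sigma_0=\max\{p^\top f_x(x)d:\ x\in X,\ (d,p)\in\mathcal S,\ B^\top p=0\}.$$
Then $\sigma_0\le\sigma_{\rm pt}\le\sigma_{\rm fb}$. If $\sigma_0<0$, we call the norm a *common control Lyapunov norm* for the Jacobians.

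### B. Planar input directions

A vector $b\neq0$ is *planar* if some hyperplane $Y$ through the origin satisfies
$$\|y\|\le\|y+tb\|\qquad\text{for all }y\in Y,\ t\in\mathbb R. \tag{3}$$
We use the following theorem of James [12], which goes back to Blaschke and Kakutani: *if $n\ge3$ and every nonzero vector is planar, then the norm is Euclidean.*

High gain cannot be used along a non-planar direction.

**Proposition 1:** Suppose that $b$ is not planar. Then there are finitely many pairs $(d_i,p_i)$ with $p_i^\top b>0$ such that $0$ is interior to $\operatorname{conv}\{d_i\}$. Moreover, there is $C>0$ such that, for all matrices $A$ and rows $K$,
$$\mu(A+bK)\le0\ \Longrightarrow\ \|K\|_*\le C\|A\|. \tag{4}$$

*Proof:* The cone
$$\mathcal U=\{d:\|d-tb\|<\|d\|\text{ for some }t>0\}$$
is open and contains $b$. Suppose that $0\notin\operatorname{conv}\mathcal U$. Then some linear functional is positive on $\mathcal U$. Each $y$ in its kernel has $\pm y\notin\mathcal U$, which gives (3), a contradiction.

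So the open set $\operatorname{conv}\mathcal U$ contains $0$. Hence finitely many unit vectors $d_i\in\mathcal U$ have $0$ in the interior of their convex hull. Complete them to pairs. Since $p_i^\top(d_i-tb)<1$ for some $t>0$, we have $p_i^\top b>0$.

If $\mu(A+bK)\le0$, then (2) gives $Kd_i\le\|A\|/p_i^\top b$ for every $i$. This implies (4). ∎

## III. Exact conditions for static feedback

A probability measure $\nu$ on $X\times\mathcal S$ is *balanced* if
$$\int p^\top B\pi_x(x)d\;\mathrm d\nu=0\qquad\text{for every }\pi\in C^1(\mathbb R^n,\mathbb R^m).$$
Equivalently, the matrix-valued measure that $B^\top p\,d^\top$ and $\nu$ induce on $X$ is divergence free.

**Theorem 1:** Under (A1), for every norm,
$$\sigma_{\rm fb}=\max_{\nu\text{ balanced}}\int p^\top f_x(x)d\;\mathrm d\nu. \tag{5}$$
Thus ($\mathcal P1$) is solvable if and only if the integral is negative for every balanced $\nu$.

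*Proof:* Let $L\subset C(X\times\mathcal S)$ be the linear space of functions $p^\top B\pi_x(x)d$, and put $g=p^\top f_x(x)d$. Define
$$q(\varphi)=\inf_{l\in L}\max(\varphi+l).$$
This functional is finite, because every $l\in L$ vanishes where $B^\top p=0$. It is sublinear, and $q(g)=\sigma_{\rm fb}$ by (2). Every balanced $\nu$ satisfies $\int g\,\mathrm d\nu\le q(g)$.

By the Hahn–Banach theorem, there is a linear functional $\Lambda\le q$ with $\Lambda(g)=q(g)$. Since $\Lambda(\varphi)\le\max\varphi$, it is represented by a probability measure. Since $\Lambda(\pm l)\le0$ for $l\in L$, this measure is balanced. ∎

The same argument shows that restricting (5) to measures supported at one state gives $\sigma_{\rm pt}$. The pointwise test therefore misses, for example, measures carried by closed curves. For one non-planar input, closed polygons are all that is needed, and they lead to an explicit feedback.

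Let $B=b$. An *edge* consists of distinct points $x,y\in\operatorname{int}X$ and a vector $p$ such that $((y-x)/\|y-x\|,p)\in\mathcal S$ and $p^\top b>0$. Its cost at rate $\sigma$ is
$$\frac{p^\top\big(\sigma(y-x)-f(y)+f(x)\big)}{p^\top b}.$$
A path is a finite sequence of consecutive edges, and its cost is the sum of their costs.

**Proposition 2:** Assume (A1), let $B=b$ be non-planar, and let $\sigma\ge\sigma_0$. Then $\sigma_{\rm fb}\le\sigma$ if and only if every closed path has nonnegative cost. In that case, fix $x_0\in\operatorname{int}X$ and let $\pi(x)$ be the infimal cost of a path from $x_0$ to $x$. Then $\pi$ is Lipschitz, and $\mu(f_x+b\pi_x)\le\sigma$ almost everywhere.

*Proof:* Suppose that a $C^1$ feedback $\pi$ attains a rate $\sigma'$. Integrating (2) along an edge shows that $\pi(y)-\pi(x)$ is at most its cost at rate $\sigma'$. Summing over a closed path and letting $\sigma'\downarrow\sigma$ proves necessity.

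Conversely, by Proposition 1, every vector $z$ equals $\sum t_id_i$ with $t_i\ge0$ and $\sum t_i\le C_1\|z\|$. Divide a segment $[x,y]\subset\operatorname{int}X$ into short pieces and replace each piece by such a zigzag. This gives a path in $\operatorname{int}X$ of cost at most $C_2\|y-x\|$, with $C_2$ independent of $x$ and $y$.

In particular, every path can be closed at bounded cost, so $\pi$ is finite. Since $\pi(y)-\pi(x)$ is at most the cost of any path from $x$ to $y$, the function $\pi$ is Lipschitz.

At a point where $\pi$ is differentiable, short edges give
$$p^\top(f_x+b\pi_x)d\le\sigma$$
for all pairs with $p^\top b>0$. Changing signs covers $p^\top b<0$, and $\sigma\ge\sigma_0$ covers $p^\top b=0$.

Finally, let $\pi^\epsilon$ be a mollification of $\pi$ and consider $\theta^{-1}\pi^\epsilon(x_0+\theta(x-x_0))$, with $\theta<1$ and $\epsilon$ small. Its derivative at $x\in X$ is an average of $\pi_x$ at nearby points. By convexity of $\mu$ and uniform continuity of $f_x$, its rate is at most $\sigma+o(1)$ as $\theta\to1$ and $\epsilon\to0$. ∎

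## IV. Pointwise design and Euclidean norms

**Theorem 2:** Let $n\ge3$. Fix a norm on $\mathbb R^n$ and a polytope $X$ as in (A1). The following are equivalent.

(a) The norm is Euclidean.

(b) Every plant satisfying (A1) has $\sigma_{\rm fb}=\sigma_{\rm pt}$.

(c) For every single-input plant with polynomial $f$, solvability of ($\mathcal P2$) implies solvability of ($\mathcal P1$).

The proof uses two propositions. The first finds a Jacobian that forces the feedback to have nonzero slope along $b$. The second places this Jacobian in a thin cylinder, surrounded by a Jacobian that permits almost no slope.

**Proposition 3:** Let $n\ge3$, and let $b$ be a non-planar unit vector at which the norm is differentiable. Then there is a pair $(s,p)$ with $p^\top b=0$ for which no row $K$ satisfies
$$Kb=1,\qquad \mu(sp^\top+bK-I)\le0. \tag{6}$$

*Proof:* Suppose that (6) is solvable for every such pair. We show that $b$ is planar.

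By differentiability, there is exactly one $c$ with $(b,c)\in\mathcal S$. Let $Y=\ker c^\top$, and give $Y$ the norm $|y|=\min_t\|y+tb\|$.

*Step 1: projections onto planes through $b$.* Let $y\in Y$ with $|y|=1$, and let $s=y+tb$ attain the minimum. By the Hahn–Banach theorem, there is a pair $(s,p)$ with $p^\top b=0$. It satisfies
$$p^\top y=1,\qquad p^\top y'\le|y'|\quad(y'\in Y). \tag{7}$$

Take $K$ from (6) and put $Q=sp^\top+bK$. Then $Qb=b$ and $Qs=s+(Ks)b$, so
$$e^{t(Q-I)}s=s+t(Ks)b.$$
The left side has norm at most one for all $t\ge0$. Hence $Ks=0$, and $Q$ is a projection onto $\operatorname{span}\{y,b\}$. Letting $t\to\infty$ in $e^{t(Q-I)}=Q+e^{-t}(I-Q)$ gives $\|Q\|\le1$.

It follows that $(b,Q^\top c)$ is a pair, so $Q^\top c=c$. Therefore $Q$ maps $Y$ into $Y\cap\operatorname{span}\{y,b\}=\mathbb Ry$. Since $p^\top Q=p^\top$, we have $Qy'=(p^\top y')y$ on $Y$. Consequently,
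$$\|(p^\top y')y+zb\|\le\|y'+zb\|\qquad(y'\in Y,\ z\in\mathbb R). \tag{8}$$

*Step 2: composing the projections.* Let $y,y'\in Y$ be linearly independent, with $|y|=|y'|=1$. Put $\Delta=(y'-y)/k$ and $y_i=y+i\Delta$ for $0\le i\le k$. Let $p_i$ be the vector that Step 1 gives for $y_i/|y_i|$, and set
$$\theta_i=p_i^\top y_{i-1}/|y_{i-1}|\le1.$$
Applying (8) successively gives
$$\|\theta_1\cdots\theta_k\,y'+zb\|\le\|y+zb\|.$$

By (7), $p_i^\top y_{i-1}=|y_i|-p_i^\top\Delta$ and $|y_i|\ge|y_{i-1}|+p_{i-1}^\top\Delta$. Hence
$$|y_{i-1}|(1-\theta_i)\le(p_i-p_{i-1})^\top\Delta.$$
The right sides telescope, with sum at most $2|y'-y|/k$. The numbers $|y_i|$ are bounded away from zero, uniformly in $k$. Thus $\sum(1-\theta_i)\to0$ and $\theta_1\cdots\theta_k\to1$. We obtain
$$\|y'+zb\|\le\|y+zb\|. \tag{9}$$

*Step 3: conclusion.* Since $\dim Y\ge2$, we can apply (9) from $y$ to some $y'$, and then from $y'$ to $-y$. This gives $\|y-zb\|=\|-y+zb\|\le\|y+zb\|$. Therefore
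$$\|y\|\le\tfrac12\|y+zb\|+\tfrac12\|y-zb\|\le\|y+zb\|.$$
By homogeneity, (3) holds on all of $Y$, a contradiction. ∎

**Proposition 4:** Under the hypotheses of Proposition 3, for every $X$ as in (A1), there is a polynomial $f$ such that the plant with $B=b$ has $\sigma_{\rm pt}<0<\sigma_{\rm fb}$.

*Proof:* Translate coordinates so that $0\in\operatorname{int}X$. Take $(s,p)$ from Proposition 3, let $(b,c)\in\mathcal S$, and put
$$M=sp^\top-I,\qquad A=M+bc^\top.$$
Then $\mu(M)\le0$ and $Ab=0$.

There is $\gamma>0$ such that
$$\mu(A+bK)\le\gamma\ \Longrightarrow\ |Kb|>\gamma. \tag{10}$$
Otherwise, some rows $K_j$ satisfy $\mu(A+bK_j)\le1/j$ and $|K_jb|\le1/j$. They are bounded, by (4) applied to $A-I/j$. For a limit point $K$, the row $c^\top+K$ would solve (6).

Choose $\delta>0$ with $2\delta\le\gamma$ and $4C\delta\le\gamma$, where $C$ is the constant in (4).

Let $\varrho(x)$ be the usual Euclidean distance from $x$ to the axis $\mathbb Rb$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\tau,\varrho_0>0$, define
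$$\chi(x)=\chi_0\big(\tau\ln(\varrho(x)/\varrho_0)\big),\qquad f(x)=-\delta x+\chi(x)Ax, \tag{11}$$
with $\chi=1$ on the axis. The function $f$ is smooth, and
$$f_x=-\delta I+\chi A+E,\qquad E=(Ax)\chi_x.$$
Because $Ab=0$, we have $\|Ax\|=O(\varrho(x))$, while $\|\chi_x\|_*=O(\tau/\varrho(x))$. We may therefore fix $\tau$ so that $\|E\|\le\delta/2$ everywhere, for every $\varrho_0$.

The pointwise gain $K=-\chi(x)c^\top$ gives $f_x+bK=-\delta I+\chi M+E$. Hence $\sigma_{\rm pt}\le-\delta/2$.

Now suppose that a $C^1$ feedback satisfies $\mu(f_x+b\pi_x)\le\delta$ on $X$. We record three consequences.

- On the axis, $f_x=A-\delta I$. By (10), $|\pi_xb|>\gamma$, and by continuity its sign is constant.
- Where $\varrho>\varrho_0e^{1/\tau}$, we have $f_x=-\delta I$. By (4), $|\pi_xb|\le2C\delta\le\gamma/2$.
- Throughout $X$, (4) gives $\|\pi_x\|_*\le C':=C(\|A\|+3\delta)$.

Fix $\ell>0$ with $[-\ell b,\ell b]\subset\operatorname{int}X$. Choose $y$ perpendicular to $b$ with $\varrho(y)=2\varrho_0e^{1/\tau}$. For small $\varrho_0$, the parallelogram between this segment and its translate by $y$ lies in $X$. The increments of $\pi$ around its boundary sum to zero, so
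$$2\ell\gamma\le\ell\gamma+2C'\|y\|.$$
The constants do not depend on $\pi$ or $\varrho_0$, and the inequality is false for small $\varrho_0$. For such a choice, $\sigma_{\rm fb}\ge\delta$.

Replacing $f$ by $\tilde f$ changes each rate by at most $\max_X\|f_x-\tilde f_x\|$. A sufficiently close polynomial approximation in $C^1$ completes the proof. ∎

*Proof of Theorem 2:* Suppose that $\|x\|^2=x^\top Px$. Pairs then satisfy $p=Pd$, and the feedback $\pi(x)=-kB^\top Px$ gives
$$p^\top(f_x+B\pi_x)d=p^\top f_xd-k\|B^\top p\|_2^2.$$
By compactness, the maximum over $X\times\mathcal S$ tends to $\sigma_0$ as $k\to\infty$. So $\sigma_0=\sigma_{\rm pt}=\sigma_{\rm fb}$, and (a) implies (b). Clearly (b) implies (c).

If the norm is not Euclidean, James's theorem gives a non-planar unit vector. The planar unit vectors form a closed set, because the family of hyperplanes is compact and (3) passes to limits. Points of differentiability of a norm are dense in its unit sphere. Hence some $b$ satisfies the hypotheses of Proposition 3, and Proposition 4 shows that (c) fails. ∎

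The proof also shows that the counterexamples contain a $C^1$-open set of vector fields.

## V. Dynamic feedback

We now allow the designer to choose the norm and to use a controller
$$\dot\zeta=h(x,\zeta),\qquad u=\pi(x,\zeta),\qquad\zeta\in\mathbb R^k. \tag{12}$$

**Theorem 3:** Under (A1)–(A3), the following are equivalent.

(a) Some norm on $\mathbb R^n$ has $\sigma_0<0$.

(b) There are a $C^1$ controller (12), a norm on $\mathbb R^{n+k}$ and $\sigma<0$ such that, for each $x\in X$, the closed-loop Jacobian has logarithmic norm at most $\sigma$ at some point $(x,\zeta)$.

(c) There are a $C^1$ controller depending also on $v$, an invertible matrix $T$, constants $\alpha,C>0$, and polytopes
$$Z(v)=\{(x,\zeta):\ x^j\in X,\ \|\eta_j\|_1\le\delta,\ j=1,\dots,N\},$$
where $x^j$ and $\eta_j$ are linear in $(x,\zeta,x_v)$ and $x^N=x$, such that for every constant $v\in V$:

- (i) $Z(v)$ contains $X\times\{0\}$, and $(x_v,0)$ is an equilibrium for $w=0$.
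- (ii) In the norm $\|T\cdot\|_1$, the closed-loop Jacobian has logarithmic norm at most $-\alpha/2$ on $Z(v)$.
- (iii) A trajectory starting in $Z(v)$ stays there as long as all $x^j$ stay in $X$. If $\zeta(0)=0$, then during this time
$$\|x^j(t)-x_v\|\le C\Big(e^{-\alpha t}\|x(0)-x_v\|+\sup_{t'\le t}\|w(t')\|\Big).$$

*Proof:* Clearly (c) implies (b).

Assume (b), with norm $\|\cdot\|'$, and define $\|d\|=\min_\omega\|(d,\omega)\|'$. Let $(d,p)$ be a pair for this quotient norm, and let $\omega$ attain the minimum. Then $((d,\omega),(p,0))$ is a pair for $\|\cdot\|'$. If $B^\top p=0$, formula (2) gives $p^\top f_xd\le\sigma$. This proves (a).

It remains to derive (c) from (a).

*Step 1: lifting to $\ell_1$.* Fix $x\in X$ and a unit vector $d$. By the minimax theorem and $\sigma_0<0$,
$$\inf_u\ \max_{p:(d,p)\in\mathcal S}p^\top(f_x(x)d+Bu)<0.$$
So $\|d+\tau(f_x(x)d+Bu)\|<1$ for some $u$ and $\tau>0$. This persists for nearby $(x,d)$ and, by convexity, for smaller positive $\tau$. By compactness, one $\tau>0$ and one bound $\theta\in(0,1)$ serve for all $(x,d)$.

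Choose $\theta'\in(\theta,1)$ and unit vectors $d_1,\dots,d_r$ such that $\operatorname{conv}\{\pm d_i\}$ contains the ball of radius $\theta'$. Put $D=[d_1\ \cdots\ d_r]$, and let $D^+$ be a right inverse. Working column by column, we find at each $x\in X$ matrices $U,H$ with
$$f_x(x)D+BU=DH,\qquad\|I+\tau H\|_1\le\theta/\theta'.$$
The $\ell_1$ logarithmic norm therefore satisfies $\mu_1(H)\le-2\alpha$, where $2\alpha=(1-\theta/\theta')/\tau$.

A sufficiently fine partition of unity and the uniform continuity of $f_x$ give smooth $U(\cdot),H(\cdot)$ and $\delta>0$ such that
$$\mu_1\Big(H(x)+D^+\big[f_x(x')D+BU(x)-DH(x)\big]\Big)\le-\alpha \tag{13}$$
whenever $x,x'\in X$ and $\|x'-x\|\le2\delta$. Note also that $\|D\eta\|\le\|\eta\|_1$.

*Step 2: the controller.* Choose $N$ so large that
$$\|D^+(x-x')\|_1\le N\delta\quad(x,x'\in X),\qquad\|D^+w\|_1\le\alpha N\delta\quad(w\in W).$$
The controller state is $\zeta=(\zeta_1,\dots,\zeta_N)$, with $\zeta_j\in\mathbb R^r$ for $j<N$ and $\zeta_N\in\ker D$. Set $\zeta_0=0$ and
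$$\xi_j=\zeta_j+D^+\big(x_v+\tfrac jN(x-x_v)\big),\qquad x^j=D\xi_j,\qquad\eta_j=\xi_j-\xi_{j-1}.$$
Then $x^0=x_v$ and $x^N=x$. The map $(x,\zeta)\mapsto(\xi_1,\dots,\xi_N)$ is an affine bijection whose linear part does not depend on $v$.

Write $U_j=U(x^{j-1})$ and $H_j=H(x^{j-1})$. Starting from $u_0=u_v$ and $g_0=0$, define
$$u_j=u_{j-1}+U_j\eta_j,$$
$$g_j=g_{j-1}+H_j\eta_j+D^+\big[f(x^j)-f(x^{j-1})+(BU_j-DH_j)\eta_j\big].$$
By induction, $Dg_j=f(x^j)+Bu_j$. The controller is
$$u=u_N,\qquad\dot\zeta_j=g_j-\tfrac jN D^+Dg_N.$$
It preserves $\zeta_N\in\ker D$ and does not use $w$. Since $\dot x=Dg_N+w$, the closed loop is
$$\dot\xi_j=g_j+\tfrac jN D^+w. \tag{14}$$

*Step 3: verification.* At $\zeta=0$, the points $x^j$ lie on $[x_v,x]$ and $\eta_j=D^+(x-x_v)/N$. If also $x=x_v$, every $g_j$ vanishes. This proves (i).

The function $g_j$ depends only on $\xi_1,\dots,\xi_j$ and $v$, so the Jacobian of (14) is block lower triangular. On $Z(v)$, its diagonal blocks have the form in (13). Its other blocks are bounded uniformly in $v$. For small $\epsilon>0$, the norm $\sum_j\epsilon^j\|\xi_j\|_1$ therefore gives (ii).

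While the $x^j$ lie in $X$, write $f(x^j)-f(x^{j-1})$ as an integral of $f_x$ along the segment between them. This gives
$$\dot\eta_j=\tilde H_j\eta_j+D^+w/N.$$
By (13) and convexity, $\mu_1(\tilde H_j)\le-\alpha$ while $\|\eta_j\|_1\le2\delta$. During this time,
$$\|\eta_j(t)\|_1\le e^{-\alpha t}\|\eta_j(0)\|_1+\frac{1-e^{-\alpha t}}{\alpha N}\sup_{t'\le t}\|D^+w(t')\|_1\le\delta.$$
So the bound $\delta$ is never exceeded. Summing over $j$ proves (iii). ∎

Thus condition (a) is necessary for the contraction hypothesis of [1], whatever the norm and the controller order. It is also sufficient when the RG treats $Z(v)$ as its constraint set. The constraints $x^j\in X$ are additional, although at the equilibrium they reduce to $x_v\in X$. The order $N$ may be large and $T$ poorly conditioned, and we make no claim about the speed of the resulting RG.

## VI. Examples

### A. A third-order system in the $\ell_1$ norm

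Let $b=(1,1,1)^\top/3$ and $c=(1,1,1)^\top$. The three permutations of $(1,1,-2)^\top$ belong to $\mathcal U$ and sum to zero. Under (3), $\mathcal U$ would lie strictly on one side of $Y$, so $b$ is not planar.

Take $s=(1,0,0)^\top$ and $p=(1,-1,0)^\top$, so that
$$M=\begin{bmatrix}0&-1&0\\0&-1&0\\0&0&-1\end{bmatrix}.$$
For $K=3(k_1,k_2,k_3)$, the value of $\mu_1(M+bK)$ is the largest of
$$k_1+2|k_1|,\qquad k_2-1+|k_2-1|+|k_2|,\qquad k_3-1+2|k_3|.$$
If it is nonpositive, then $k_1=k_2=0$ and $Kb=k_3\le1/3$. So (6) has no solution. With $A=M+bc^\top$ and parameters chosen as in Proposition 4, the plant (11) passes ($\mathcal P2$) and fails ($\mathcal P1$) in $\ell_1$.

### B. A sixth-order system that is not contractible in any norm

Theorem 2 keeps the norm fixed. The next example shows that the obstruction can survive every change of norm. It also shows that the polytope in Theorem 3 cannot, in general, be replaced by $X\times\mathbb R^k$ for controllers with bounded derivatives.

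**Theorem 4:** There are a quadratic map $f:\mathbb R^6\to\mathbb R^6$, an input vector $b\in\{-1,1\}^6$ and a polytope $X$ as in (A1) such that:

(i) In the $\ell_\infty$ norm, $\sigma_{\rm pt}\le-1/2$.

(ii) For every $k\ge0$, every $C^1$ controller (12) with bounded derivatives on $X\times\mathbb R^k$, and every norm on $\mathbb R^{6+k}$, the supremum of the closed-loop logarithmic norm over $X\times\mathbb R^k$ is nonnegative.

In particular, ($\mathcal P1$) has no solution in any norm.

*Proof:* *Step 1: the plant.* Index the six coordinates by the permutations $(i,j,l)$ of $(1,2,3)$, and let $b_{ijl}$ be the sign of the permutation. Define three affinely independent points $a_1,a_2,a_3$ by
$$(a_i)_{ijl}=0,\qquad(a_j)_{ijl}=1,\qquad(a_l)_{ijl}=3.$$
For $\lambda\in\mathbb R^3$ with $\sum\lambda_r=1$, define a vector $F(\lambda)$ and a matrix $M(\lambda)$ by
$$F_{ijl}(\lambda)=\lambda_j(24\lambda_i+5\lambda_l),$$
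$$(M(\lambda)z)_{ijl}=-z_{ijl}+10\lambda_j(z_{jil}-z_{ijl})-28\lambda_i(z_{lji}+z_{ijl}).$$
For $\lambda\ge0$, the row formula for the $\ell_\infty$ logarithmic norm gives $\mu_\infty(M(\lambda))=-1$.

With indices taken modulo three, put $\omega_\lambda(\eta)=\sum_r(\lambda_r\eta_{r+1}-\lambda_{r+1}\eta_r)$. We claim that, whenever $\sum\eta_r=0$,
$$M(\lambda)\sum_r\eta_ra_r=F_\lambda(\lambda)\eta+3b\,\omega_\lambda(\eta). \tag{15}$$
Coordinate $ijl$ of the left side equals
$$-\eta_j-3\eta_l+10\lambda_j(\eta_i-\eta_j)+28\lambda_i\eta_j.$$
Both sides of (15) are affine in $\lambda$ and linear in $\eta$. It therefore suffices to check the six cases $r\to r'$, meaning $\lambda=e_r$ and $\eta=e_{r'}-e_r$:

| Case | $i\to j$ | $j\to l$ | $l\to i$ | $j\to i$ | $l\to j$ | $i\to l$ |
|---|---|---|---|---|---|---|
| Left side | 27 | 8 | 3 | 21 | 2 | −3 |
| $F_\lambda\eta$ | 24 | 5 | 0 | 24 | 5 | 0 |
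| $3b\,\omega_\lambda(\eta)$ | 3 | 3 | 3 | −3 | −3 | −3 |

Choose an affine map $\lambda(x)$ with $\sum\lambda_r(x)=1$ and $\lambda(a_r)=e_r$. Define the quadratic map
$$f(x)=F(\lambda(x))+M(\lambda(x))\Big(x-\sum_r\lambda_r(x)a_r\Big),$$
and the row $K(x)$ by $K(x)z=3\omega_{\lambda(x)}(\lambda_xz)$.

By (15), $f_x+bK=M(\lambda(x))$ on the triangle $\operatorname{conv}\{a_1,a_2,a_3\}$. By continuity, (i) holds on a sufficiently small polytopic neighborhood $X$ of this triangle.

Let $d_r=a_{r+1}-a_r$. Let $A_r$ and $\bar K_r$ be the averages of $f_x$ and $K$ over the edge $[a_r,a_{r+1}]$. The map $f$ vanishes at all three vertices, and $\omega_\lambda(e_{r+1}-e_r)=1$ along this edge. Hence
$$A_rd_r=0,\qquad\bar K_rd_r=3.$$
The matrix $M_r=A_r+b\bar K_r$ satisfies $\mu_\infty(M_r)\le-1$, so it is Hurwitz. Therefore $\det M_r>0$ and $M_r^{-1}b=d_r/3$.

*Step 2: averaging a controller.* Suppose that a controller and a norm give a logarithmic norm at most $\sigma<0$ on $X\times\mathbb R^k$. Put $g=(\pi,h)$.

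Average the closed-loop Jacobian over $[a_r,a_{r+1}]\times[-R,R]^k$. Let $R\to\infty$ along a sequence on which all three averages converge. For $k=0$, only the edge averages are needed.

The cube average of $g_\zeta(x,\cdot)$ is given by differences of $g$ on opposite faces, divided by $2R$. Since $g_x$ is bounded, this average varies with $x\in X$ by only $O(1/R)$. The three limits therefore have the form
$$\mathcal M_r=\begin{bmatrix}A_r+bK_r&bG_1\\L_r&G_2\end{bmatrix},\qquad\text{with }G=\begin{bmatrix}G_1\\G_2\end{bmatrix}\text{ independent of }r.$$
By convexity and continuity of $\mu$, each $\mathcal M_r$ is Hurwitz.

The vector $\gamma_r=(K_rd_r,L_rd_r)\in\mathbb R^{1+k}$ is the limiting average of $g(a_{r+1},\zeta)-g(a_r,\zeta)$. Consequently,
$$\gamma_1+\gamma_2+\gamma_3=0. \tag{16}$$

*Step 3: a sign contradiction.* Consider
$$\mathcal N_r=\begin{bmatrix}M_r^{-1}&0\\0&I\end{bmatrix}\mathcal M_r=\begin{bmatrix}I+d_r(K_r-\bar K_r)/3&d_rG_1/3\\L_r&G_2\end{bmatrix}.$$
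The range of $\mathcal N_r-I$ lies in $\mathbb Rd_r\times\mathbb R^k$. So $\det\mathcal N_r$ equals the determinant of the restriction of $\mathcal N_r$ to that subspace. Using $\bar K_rd_r=3$, we obtain
$$\det\mathcal M_r=\tfrac13\det M_r\cdot\det[\gamma_r\ \ G].$$
A real Hurwitz matrix of order $6+k$ has a determinant of sign $(-1)^k$. Thus the three numbers $\det[\gamma_r\ \ G]$ are nonzero and have the same sign. By (16) and linearity in the first column, their sum is zero. This contradiction proves (ii). ∎

For static feedback, the argument says that contraction in any norm would force $\pi(a_1)<\pi(a_2)<\pi(a_3)<\pi(a_1)$.

## VII. Conclusion

For $C^1$ plants on a polytope with a constant input matrix and unconstrained inputs, we gave exact conditions for enforcing the logarithmic norm hypothesis of [1] by feedback. For static feedback in a given norm, the condition involves balanced measures over the whole constraint set. In dimension at least three, it reduces to the pointwise test for all plants precisely when the norm is Euclidean. For dynamic feedback with a free choice of norm and a restricted controller state, the condition is the existence of a common control Lyapunov norm.

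We have not determined the least controller order in Theorem 3, or whether every non-Euclidean norm admits a plant that passes its pointwise test and fails ($\mathcal P1$) in all norms.
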